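# Identifiability in Two-Layer Sparse Matrix Factorization up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factorization $Z=XY^\top$ with sparse factors writes $Z$ as a sum of rank-one matrices supported on rectangles. Zheng, Riccietti and Gribonval proved that these matrices are identifiable when the rectangles are known and *closable*, which requires some entries of $Z$ to belong to a single rectangle. We give a deterministic condition that needs no such entry. If the rectangles have small pairwise intersections, and each entry of $Z$ carries at most $1-\varepsilon$ unknowns when the unknowns are spread evenly, then generic factors are identifiable, even when their supports are unknown. The condition involves neither the size of $Z$ nor the number of rectangles. For $a\times a$ supports it allows every entry to be covered $(1/2-o(1))a$ times. This is asymptotically optimal, whereas closability fails once every entry is covered twice. We also characterize the supports on which all full-support factors are identifiable, show that closability is not necessary for this property, and prove that deciding it is coNP-hard.

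## 1. Introduction

Given a matrix $Z\in\mathbb C^{m\times n}$, exact two-layer sparse factorization asks for sparse matrices $X$ and $Y$, with columns $x_i$ and $y_i$, such that

$$Z=XY^\top=\sum_{i=1}^r x_iy_i^\top .$$

The problem is well-posed only if $Z$ determines the rank-one contributions $x_iy_i^\top$. Each contribution is supported on a rectangle, and the difficulty comes from the overlaps between these rectangles.

Zheng, Riccietti and Gribonval [1] showed that the contributions are identifiable when they can be recovered by repeated rank-one completion, starting from the entries covered only once. They left open the gap between this sufficient condition and their necessary ones, as well as the optimal sampling complexity. The gap is wide. Counting parameters leaves room for $a\times a$ rectangles to cover each entry about $a/2$ times, but completion cannot start if each entry is covered twice. We show that, for rectangles with small pairwise intersections, the parameter count gives asymptotically the right answer.

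### 1.1. Related work

**Fixed-support factorization.** To our knowledge, closability [1] is the most general combinatorial condition available for identifiability with two fixed supports. The later analysis of butterfly factorizations [2] uses disjoint rectangles. Le, Riccietti and Gribonval [3] proved that fixed-support approximation is NP-hard, and described tractable cases built on identical or disjoint rectangles. We borrow their use of auxiliary supports to hide entries.

**Matrix completion and rigidity.** Generic uniqueness in low-rank completion can be certified with Jacobians and stress matrices [4, 5], or with degree and connectivity conditions [6]. Our passage from local to global uniqueness follows the principle that local uniqueness after any vertex deletion implies global uniqueness, due to Tanigawa [7] and to Jackson, Jordán and Tanigawa [8]. In completion all contributions have the same support and $r\le\min(m,n)$. Here the supports differ and $r$ may far exceed $m$ and $n$.

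**Secant varieties.** The use of tangent spaces to prove identifiability goes back to Terracini's lemma; see [9]. We adapt the splitting by specialization of Abo, Ottaviani and Peterson [10], and use a leading-monomial argument in the spirit of Draisma [11].

**Random greedy packing.** Our hypotheses resemble the degree and codegree conditions of Rödl [12] and of Pippenger and Spencer [13], and our greedy process is a version of their method. Iterated random halving is also a classical device; see [14].

### 1.2. Contributions

Most of the work consists in proving that the tangent spaces of the contributions are independent. A random greedy argument gives this after a few rectangles have been discarded. An algebraic argument then shows that a minimal dependent family cannot be repaired so cheaply. Combining the two removes all dependence on $m$, $n$ and $r$.

**Summary.**

1. We prove generic identifiability under a load condition and a pairwise intersection condition (Theorem 3.1). Uniqueness holds among all decompositions with no more parameters, whatever their supports.
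2. We show that the load condition is asymptotically optimal, and that "generic" cannot be replaced by "all" in this regime (Section 3.2).
3. We give a necessary and sufficient condition for the conclusion of the closability theorem, show that it is strictly weaker than closability, and prove that it is coNP-hard to decide (Theorem 4.1).

Section 2 sets up the problem. Section 3 treats generic factors, Section 4 treats all full-support factors, and Section 5 lists open questions. The appendices contain the longer proofs.

## 2. Problem formulation

### 2.1. Notations

Write $[n]=\{1,\dots,n\}$, and let $e_k$ be the canonical basis vectors. The space of vectors supported in $A$ is $\mathbb C^A$. A *cell* is an element of $[m]\times[n]$. A *rectangle* is a nonempty set $A\times B$ of cells. Its *sides* are $|A|$ and $|B|$, and its *segments* are the sets $\{k\}\times B$ and $A\times\{l\}$ with $k\in A$, $l\in B$.

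A property is *generic* if it holds outside the zero set of a nonzero polynomial. It then holds for almost all complex values and for almost all real values of the parameters.

### 2.2. Exact matrix decomposition and closability

Let $\mathcal S=(S_i)_{i=1}^r$ be a family of rectangles $S_i=A_i\times B_i$ with sides $a_i,b_i$. We consider factors with $x_i\in\mathbb C^{A_i}$ and $y_i\in\mathbb C^{B_i}$, and put $C_i=x_iy_i^\top$. The set of all such tuples $(C_i)$ is $\Gamma_{\mathcal S}$. A tuple has *full support* if $\operatorname{supp}C_i=S_i$ for every $i$. The number of degrees of freedom is

$$\operatorname{dof}(\mathcal S)=\sum_i(a_i+b_i-1).$$

A *decomposition* of $Z$ is a finite list of nonzero rank-one matrices with sum $Z$. Its number of degrees of freedom is that of its family of supports.

A cell is *observable* if it lies in exactly one rectangle. Declare these cells known in their rectangle, and apply two rules for as long as possible:

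- if three cells of a $2\times2$ subrectangle of $S_i$ are known in $S_i$, so is the fourth;
- if a cell of $S_i$ is known in all other rectangles containing it, it is known in $S_i$.

The family is *closable* if every cell becomes known in every rectangle containing it. Two tuples with the same sum, one of which has full support, agree on all known cells, since both rules preserve agreement. This gives the theorem that we improve.

**Theorem 2.1** ([1]). *If $\mathcal S$ is closable, every full-support tuple is the only element of $\Gamma_{\mathcal S}$ with its sum.*

### 2.3. Load and incoherence

Spread each unknown $x_i(k)$ evenly over the $b_i$ cells in which it appears, and do the same for each $y_i(l)$.

**Definition 2.2.** The *load* of $\mathcal S$ is $\rho=\alpha+\beta$, where

$$\alpha=\max_{(k,l)}\sum_{i:\,(k,l)\in S_i}\frac1{b_i},\qquad \beta=\max_{(k,l)}\sum_{i:\,(k,l)\in S_i}\frac1{a_i}.$$

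The family is *$\mu$-incoherent* if all sides are at least $1/\mu$ and

$$|A_i\cap A_j|\le\mu a_i,\quad |B_i\cap B_j|\le\mu b_i\qquad\text{whenever } i\ne j \text{ and } S_i\cap S_j\ne\emptyset .$$

We write $\kappa$ for an upper bound on the ratio of the longest side in the family to the shortest.

For $a\times a$ rectangles covering each cell at most $d$ times, $\rho\le 2d/a$ and we can take $\kappa=1$.

## 3. Generic identifiability

### 3.1. Sufficient condition

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon,\mu<1$, and let $\mathcal S$ be a $\mu$-incoherent family such that*

$$\rho\le1-\varepsilon\qquad\text{and}\qquad \mu\log(3\kappa/\mu)\le c\,\varepsilon^4 .$$

*For generic $(X,Y)$ with these supports, $(C_1,\dots,C_r)$ is, up to order, the only decomposition of $XY^\top$ with at most $\operatorname{dof}(\mathcal S)$ degrees of freedom.*

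The competing decompositions may have any supports and any number of terms.

**Corollary 3.2.**

1. *Remove from a family $\mathcal S$ the rectangles in which the rules of Section 2.2 make all cells known. If the remaining family is empty or satisfies the hypotheses of Theorem 3.1, a generic tuple is the only element of $\Gamma_{\mathcal S}$ with its sum.*
2. *Suppose that $\mathcal S$ satisfies the hypotheses of Theorem 3.1 and that all its rectangles are $a\times b$. Then a generic $(X,Y)$ is determined by $XY^\top$, up to permutation and scaling, among all pairs with $r$ columns whose left columns are $a$-sparse and whose right columns are $b$-sparse.*

*Proof.* In (1), the removed contributions are determined and can be subtracted. In both cases, the nonzero terms of a competitor then form a decomposition with no more degrees of freedom, so Theorem 3.1 applies. No reordering is possible in (1), since incoherent rectangles are not nested. ∎

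The case of an empty remainder in (1) is closability.

### 3.2. Sharpness

If $\operatorname{dof}(\mathcal S)>|\bigcup_iS_i|$, a generic tuple shares its sum with infinitely many others, by dimension count. Suppose that all rectangles are $a\times b$ and that all covered cells are covered equally often. Then

$$\frac{\operatorname{dof}(\mathcal S)}{|\bigcup_iS_i|}=\rho\Big(1-\frac1{a+b}\Big).$$

The following example shows that the constant $1$ in the load condition is therefore optimal.

**Example 3.3** (Sums of block rank-one matrices). Let $q$ be a prime power, and index rows and columns by the affine plane $\mathbb F_q^2$. Choose $d$ directions, and take all rectangles $A\times B$ where $A$ and $B$ are lines with the same chosen direction. Then $Z$ is a sum of $d$ permuted block rank-one (Monarch [15]) matrices, and $r=dq^2$. Here $\mu=1/q$, $\kappa=1$ and $\rho=2d/q$. Generic identifiability holds for

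$$d\le\Big(1-O\big((q^{-1}\log q)^{1/4}\big)\Big)\frac q2,$$

and fails for $d>q^2/(2q-1)$. The family is closable only for $d=1$.

**Example 3.4** (Random supports). Take $r$ independent uniform $a\times a$ rectangles in $[n]^2$, with $\log n=o(a)$ and $a=o(n)$. Fix $\varepsilon$ and a sufficiently small $\mu$, and let $r\le(1-2\varepsilon)n^2/(2a)$. By Chernoff's bound, the load at a given cell exceeds $1-\varepsilon$ with probability at most $\exp(-\varepsilon^2a/6)$. Two random $a$-sets share more than $\mu a$ elements with probability at most $2^a(a/n)^{\mu a}$. By a union bound, Theorem 3.1 applies with probability tending to one. The threshold is thus $r\sim n^2/(2a)$.

**Remark 3.5.** Genericity is unavoidable. Suppose that a column $l$ meets some rectangle but contains no observable cell, as in Example 3.3 with $d\ge2$. The vectors $x_i$ with $l\in B_i$ can then be chosen with full support and zero sum. Adding $te_l$ to all the corresponding $y_i$ leaves $Z$ unchanged.

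An assumption on intersections is also needed: two copies of a large square have small load and are not identifiable.

### 3.3. Independence of the tangent spaces

For nonzero $x_i,y_i$, define

$$H_i=\{uy_i^\top:u\in\mathbb C^{A_i}\},\qquad V_i=\{x_iv^\top:v\in\mathbb C^{B_i}\},\qquad T_i=H_i+V_i .$$

These spaces have dimensions $a_i$, $b_i$ and $a_i+b_i-1$, and $H_i\cap V_i=\mathbb CC_i$. The differential of $(X,Y)\mapsto XY^\top$ has image $\sum_iT_i$. Our induction needs slightly more general sums.

**Definition 3.6.** In a *marked family*, each rectangle carries the mark H, the mark V, or both. Accordingly, $W_i$ denotes $H_i$, $V_i$ or $T_i$. Only H-marked rectangles are counted in $\alpha$, and only V-marked rectangles in $\beta$. The family is *free* if $\sum_iW_i$ is direct for some nonzero $x_i,y_i$. By semicontinuity of rank, the sum is then direct generically.

An ordinary family is regarded as carrying both marks everywhere. Subfamilies inherit freeness, incoherence and upper bounds on the load.

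**Proposition 3.7.** *There is an absolute constant $c_0>0$ such that, for $0<\varepsilon,\mu<1$, every $\mu$-incoherent marked family with $\rho\le1-\varepsilon$ and $\mu\log(3\kappa/\mu)\le c_0\varepsilon^4$ is free.*

The proof rests on three lemmas, established in Appendices A, B and C. The first gives freeness up to a few exceptions when the rectangles are not too large.

**Lemma 3.8.** *Let $0<\varepsilon<1$, $N=\lceil10/\varepsilon\rceil$ and $\mu\le N^{-2}$. A $\mu$-incoherent marked family with $\rho\le1-\varepsilon$ and sides at most $s$ can be made free by discarding a fraction at most $4Ns^2\exp(-1/(3N^4\mu))$ of its rectangles.*

The second shows that the exceptions cannot be too rare in a minimal counterexample. Given a set $K$ of rows, a set $L$ of columns and $\theta>0$, call $S_i$ *regular* if

$$1\le|A_i\cap K|\le2\theta a_i\qquad\text{and}\qquad1\le|B_i\cap L|\le2\theta b_i .$$

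*Trimming* replaces $S_i$ by $(A_i\setminus K)\times(B_i\setminus L)$ and keeps its marks.

**Lemma 3.9.** *Let $\mathcal F$ be a marked family that is not free, but whose proper subfamilies are free. Suppose that it is $\mu$-incoherent with sides at most $s$, where $s\ge3$, $\mu\le1/2$ and $\rho+\mu+2\theta\le1$. If $\mathcal G\subseteq\mathcal F$ consists of regular rectangles and is free after trimming, then $|\mathcal F\setminus\mathcal G|\ge s^{-8}|\mathcal F|$.*

The third halves the sides of a counterexample at little cost.

**Lemma 3.10.** *Consider a non-free $\mu$-incoherent marked family with load at most $\rho$ and sides in $[s/\kappa,s]$. Put $\theta=s^{-1/8}$. Suppose that $s$ exceeds a suitable absolute constant, and that $\sqrt s\ge\kappa/\mu^2$, $\mu\le1/2$ and $\rho+\mu+2\theta\le1$. Then there is a non-free marked family with parameters*

$$s'=\frac s2,\qquad\kappa'=\frac\kappa{1-2\theta},\qquad\mu'=\frac\mu{1-2\theta},\qquad\rho'=\rho+8\theta .$$

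*Proof of Proposition 3.7.* Suppose that the family is not free. We have $\mu\le c_0\varepsilon^4$, and we take $c_0$ small throughout. Put $s_0=(\kappa/\mu)^8$.

Starting with $s$ equal to the longest side, apply Lemma 3.10 as long as $s>s_0$. The successive values of $\theta$ are less than $\mu$ and form a geometric progression of ratio $2^{1/8}$, so their sum is at most $13\mu$. At every stage, therefore, the incoherence parameter lies in $[\mu,2\mu]$, the ratio parameter is at most $2\kappa$, and the load is at most $1-\varepsilon+104\mu\le1-\varepsilon/2$. These bounds and $\sqrt{s_0}\ge2\kappa/\mu^2$ justify each application.

We obtain a non-free $2\mu$-incoherent family with sides at most $s_0$ and load at most $1-\varepsilon/2$. Let $\mathcal F$ be a minimal non-free subfamily.

Now put $\theta=\varepsilon/16$. Place each row in $K$ and each column in $L$ independently with probability $\theta$. By Chernoff's bound, some outcome leaves a fraction at most $4\exp(-\theta^2/(24\mu))$ of $\mathcal F$ irregular. The trimmed regular rectangles are $3\mu$-incoherent and have load at most

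$$\frac{1-\varepsilon/2}{1-\varepsilon/8}\le1-\frac\varepsilon4 .$$

Apply Lemma 3.8 to them, with $N=\lceil40/\varepsilon\rceil\le s_0$. This gives a subfamily $\mathcal G$ of regular rectangles, free after trimming, with

$$\frac{|\mathcal F\setminus\mathcal G|}{|\mathcal F|}\le4\exp\Big(-\frac{\theta^2}{24\mu}\Big)+4Ns_0^2\exp\Big(-\frac1{9N^4\mu}\Big).$$

Both exponents are, in absolute value, at least a fixed multiple of $\varepsilon^4/\mu\ge(\log s_0)/(8c_0)$. For small $c_0$ the right-hand side is less than $s_0^{-8}$, contradicting Lemma 3.9. ∎

### 3.4. From tangent spaces to uniqueness

We use the following form of Hall's theorem.

**Lemma 3.11.** *Let $D_j$ be finitely many nonempty finite sets with $\sum_{j:\,k\in D_j}1/|D_j|\le1$ for every $k$. Then they have distinct representatives. In particular, generic vectors supported on them are linearly independent.*

*Proof.* Every index set $J$ satisfies $|J|=\sum_{j\in J}\sum_{k\in D_j}1/|D_j|\le|\bigcup_{j\in J}D_j|$, which is Hall's condition. The unit vectors at the representatives are independent. ∎

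*Proof of Theorem 3.1.* Take $c=\min(c_0,1)/32$. Deleting one row or one column gives a $2\mu$-incoherent family with ratio at most $2\kappa$ and load at most $\rho/(1-\mu)\le1-\varepsilon/2$. By Proposition 3.7, for generic factors the sum $T=\sum_iT_i$ is direct, and it remains direct after any one row or column is deleted.

*Step 1: competitors lie in the same tangent space.* For a family $\mathcal S'$, let $\mathcal M_{\mathcal S'}$ be the Zariski closure of the set of sums of tuples in $\Gamma_{\mathcal S'}$. It is irreducible, of dimension at most $\operatorname{dof}(\mathcal S')$. Since $T$ is direct, $\dim\mathcal M_{\mathcal S}=\operatorname{dof}(\mathcal S)$.

Only finitely many families satisfy $\operatorname{dof}(\mathcal S')\le\operatorname{dof}(\mathcal S)$. For each of them, $\mathcal M_{\mathcal S'}$ either equals $\mathcal M_{\mathcal S}$ or does not contain it. For generic factors, $Z=XY^\top$ lies in no variety of the second kind, and is a smooth point of $\mathcal M_{\mathcal S}$ with tangent space $T$.

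Consider a competing decomposition, with supports $\mathcal S'$, and let $uv^\top$ be one of its terms. Then $\mathcal M_{\mathcal S'}=\mathcal M_{\mathcal S}$. For $l\in\operatorname{supp}v$, this variety contains the line $Z+t\,ue_l^\top$. Hence $ue_l^\top\in T$.

*Step 2: each competing term is a combination of the $C_i$.* Write $ue_l^\top=\sum_iD_i$ with $D_i\in T_i$. Directness after deleting column $l$ shows that every $D_i$ vanishes outside that column. Write $D_i=u_iy_i^\top+x_iv_i^\top$ and inspect another column of $B_i$. This gives $u_i\in\mathbb Cx_i$, so $D_i\in V_i$.

Summing over $l$ with coefficients $v(l)$ gives $uv^\top\in\bigoplus_iV_i$. Symmetrically, $uv^\top\in\bigoplus_iH_i$. Since $T$ is direct and $H_i\cap V_i=\mathbb CC_i$,

$$uv^\top=\sum_i\lambda_iC_i .$$

*Step 3: only one coefficient is nonzero.* After transposing if necessary, assume $\beta\le1/2$. For any two columns $l,l'$, Lemma 3.11 shows that the vectors $x_i$ with $B_i\cap\{l,l'\}\ne\emptyset$ are generically independent. Columns $l$ and $l'$ of $uv^\top$ are dependent, so the vectors $(\lambda_iy_i(l))_i$ and $(\lambda_iy_i(l'))_i$ are dependent. The matrix with columns $\lambda_iy_i$ thus has rank at most one. Generically no two $y_i$ are proportional, so exactly one $\lambda_i$ is nonzero.

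Every competing term is therefore a multiple of some $C_i$. The $C_i$ are independent, so the multiples of each $C_i$ add up to $C_i$. The bound on the degrees of freedom leaves room for exactly one term for each $i$. ∎

## 4. Identifiability of all full-support instances

Call $\mathcal S$ *fully identifiable* if it satisfies the conclusion of Theorem 2.1. Allowing the contributions to be reordered, as in [1], gives the same notion. Indeed, both versions fail if two rectangles coincide, and otherwise no nontrivial reordering of a full-support tuple lies in $\Gamma_{\mathcal S}$.

**Theorem 4.1.**

1. *A family is fully identifiable if and only if $\sum_iT_i$ is direct at every full-support tuple.*
2. *There are fully identifiable families that are not closable.*
3. *Deciding whether a family is fully identifiable is coNP-hard.*

Appendix D gives the proof. Unless P = NP, no polynomial-time extension of the completion rules can therefore be both necessary and sufficient for the conclusion of Theorem 2.1.

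## 5. Conclusion

For incoherent supports, generic identifiability extends from the range of rank-one completion up to the parameter count, and does not require the supports to be known. Three questions remain.

**Algorithms.** Unlike closability, Theorem 3.1 comes with no recovery algorithm. We do not know up to what load the factors can be computed in polynomial time.

**Constants.** The constant $c$ given by the proof is very small, and we have not tried to optimize the exponent of $\varepsilon$. We do not know whether the logarithmic dependence on $\kappa$ is needed.

**Stability.** Independence of the tangent spaces gives a locally Lipschitz inverse. Useful bounds on its constant would require a quantitative replacement for the leading-monomial argument.

## Appendix A. Proof of Lemma 3.8

We use the Chernoff–Freedman bound [16] in the following form. Let $\xi_1,\xi_2,\ldots$ be finitely many adapted random variables in $[0,\nu]$, whose conditional means add up to at most a constant $M\le1$. For $0<\eta\le1$,

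$$\Pr\Big(\sum_i\xi_i>M+\eta\Big)\le\exp\big(-\eta^2/(3\nu)\big).\tag{A.1}$$

For independent variables of total mean $M$, the same bound holds for the event $\sum_i\xi_i<M-\eta$.

After transposing, which exchanges the marks, assume $\alpha\le\beta$. Put

$$\eta=N^{-2},\qquad h=\frac{\alpha+\varepsilon/4}N,\qquad w=\frac\alpha N+\eta,\qquad f_t=1-th,\qquad f=f_N,$$

and $\pi=\exp(-\eta^2/(3\mu))$. Then $f\ge\frac12+\frac\varepsilon4$ and $f\ge\beta+\frac{3\varepsilon}4$. Moreover $h-w\ge\frac32\eta$ and $wh/f_t\le2h^2\le\eta/2$. Hence, for $1\le t\le N$,

$$f_{t-1}(1-w/f_t)-\eta=f_t+(h-w)-wh/f_t-\eta\ge f_t.\tag{A.2}$$

### A.1. The greedy process

Assign each H-marked rectangle independently to one of $N$ batches, uniformly at random. A cell is *overloaded* if, in some batch, the rectangles containing it satisfy $\sum1/b_i>w$. By (A.1), this has probability at most $N\pi$.

Initially all cells are vacant. Process the batches in order, one rectangle at a time. A rectangle $i$ of batch $t$ *plays* if it contains no overloaded cell and each of its row segments has at least $f_tb_i$ vacant cells. It then draws a single uniform ordering of $B_i$, and occupies the first vacant cell in each of its row segments. Given the past, it occupies any particular vacant cell with probability at most $1/(f_tb_i)$.

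Let $\sigma_{il}$ be the fraction of $A_i\times\{l\}$ occupied by $i$ itself, which is zero if $i$ does not play. Call a rectangle $j$, whatever its marks, *good* if:

- (a) it contains no overloaded cell;
- (b) for each $t$, at the end of batch $t$, rectangles other than $j$ occupy a fraction at most $1-f_t$ of each segment of $S_j$;
- (c) for each $(k,l)\in S_j$, the V-marked rectangles $i$ containing $(k,l)$ satisfy $\sum\sigma_{il}/a_i\le3\eta$.

To estimate the probability that (b) fails, condition on the batches and fix a segment of $S_j$. Let $\phi$ be the fraction of it not occupied by other rectangles at the start of batch $t$, and suppose that $\phi\ge f_{t-1}$. By incoherence, each rectangle $i\ne j$ occupies a fraction at most $\mu$ of the segment. Overloaded cells are never occupied, so the conditional means of these fractions add up to at most $\phi w/f_t$ during the batch. By (A.1) and (A.2), except with probability $\pi$, the remaining fraction is at least

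$$\phi(1-w/f_t)-\eta\ge f_t .$$

For (c), the terms lie in $[0,\mu]$, and the conditional mean of $\sigma_{il}$ is at most $2/b_i\le2\mu$. The conditional means of the terms thus add up to at most $2\mu\beta\le2\eta$. Condition (c) fails at a given cell with probability at most $\pi$.

A rectangle therefore fails to be good with probability at most $(Ns^2+2Ns+s^2)\pi\le4Ns^2\pi$. Fix an outcome in which at most this fraction of the rectangles fail. It remains to show that the good rectangles form a free family.

### A.2. Matching the remaining unknowns

By (a) and (b), every good H-marked rectangle $j$ plays. Let $l_j$ be the first column in its ordering. Call $(j,l)$ *retained* if $j$ is good and V-marked, $l\in B_j$, and $l\ne l_j$ in case $j$ is also H-marked.

For a retained pair, $\sigma_{jl}\le1-f$. Indeed, $j$ occupies a cell $(k,l)$ with $l\ne l_j$ only if another rectangle already occupies $(k,l_j)$, and (b) bounds the number of such rows $k$.

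Let $D_{jl}$ be the set of $k\in A_j$ for which $(k,l)$ is vacant at the end. Then

$$|D_{jl}|\ge(f-\sigma_{jl})a_j,\qquad f-\sigma_{jl}\ge2f-1\ge\varepsilon/2 .$$

For each cell $(k,l)$, summing over retained pairs and using (c) gives

$$\sum_{j:\,k\in D_{jl}}\frac1{|D_{jl}|}\le\frac1f\sum_{j:\,k\in D_{jl}}\frac{1+2\sigma_{jl}/\varepsilon}{a_j}\le\frac{\beta+6\eta/\varepsilon}f\le1 .$$

By Lemma 3.11, applied in each column, the retained pairs $(j,l)$ can be assigned distinct vacant cells in their segments $A_j\times\{l\}$.

### A.3. A nonzero minor

Consider the matrices $e_ky_i^\top$, for $i$ that played and $k\in A_i$, and the matrices $x_je_l^\top$, for retained $(j,l)$. Their entries at the occupied and assigned cells form a square matrix. View its determinant as a polynomial in the variables $y_i(l)$, with coefficients that are polynomials in the $x_j(k)$. Use the lexicographic order in which the variables $y_i(l)$ are ranked first by order of play, and then by the ordering of $B_i$ drawn by $i$.

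Each term of the determinant assigns the matrices $e_ky_i^\top$ to distinct cells. Suppose that such an assignment agrees with the greedy one for all variables preceding $y_i(l)$. The exponent of $y_i(l)$ is then at most the number of still unassigned rows $k\in A_i$ for which $(k,l)$ was not occupied by an earlier rectangle. Equality holds only if all these rows are assigned to column $l$, as in the greedy process. By induction, the greedy assignment is the only one that gives the largest monomial.

Up to sign, the coefficient of this monomial is the minor of the matrices $x_je_l^\top$ at their assigned cells. This minor is block diagonal, with one block for each $l$. Within a block, the nonzero entries are distinct indeterminates, and the assigned cells form a nonzero transversal. Each block determinant is thus a nonzero polynomial, and so is their product.

The listed matrices are therefore generically independent. They include $\dim W_j$ elements of $W_j$ for every good $j$, so the good rectangles form a free family. ∎

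## Appendix B. Proof of Lemma 3.9

Since $\rho\le1$, each cell lies in at most $s$ rectangles. Each rectangle thus meets at most $s^3$ rectangles, itself included. Choose a maximal set $P\subseteq\mathcal G$ such that no rectangle of $\mathcal F$ meets two members of $P$. The members of $P$ are disjoint, and maximality gives

$$|\mathcal G|\le s^6|P|.\tag{B.1}$$

For $i\in P$, choose $(k_i,l_i)\in S_i\cap(K\times L)$. Let $E_i$ be the space $W_i$ evaluated at $x_i=e_{k_i}$, $y_i=e_{l_i}$. It consists of all matrices supported on $A_i\times\{l_i\}$, on $\{k_i\}\times B_i$, or on their union, according to the marks. Put $U_i=W_i+E_i$ for $i\in P$, and $U_i=W_i$ otherwise.

### B.1. Each member of $P$ creates a dependency

Take the free entries of all the vectors algebraically independent over $\mathbb Q$, and fix $i\in P$. The sum $\sum_{j\ne i}W_j$ is direct by minimality. Since $\mathcal F$ is not free, this sum meets $E_i$ in a nonzero matrix $D_i$. We can choose $D_i$ over the field generated by the entries of the $x_j,y_j$ with $j\ne i$.

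We claim that $D_i\notin W_i$. Membership in $W_i$ is expressed by the vanishing of minors, which are polynomials in $(x_i,y_i)$ over that field. If it held at our point, it would hold for all nonzero $x_i,y_i$. But it fails for unit vectors that avoid the row and the column of a nonzero entry of $D_i$. Such vectors exist because all sides are at least $2$.

Hence $U_i$ meets $\sum_{j\in\mathcal F}W_j$ in dimension at least $\dim W_i+1$. It follows that

$$\dim\sum_{i\in\mathcal F}U_i\le\sum_{i\in\mathcal F}\dim U_i-|P|.\tag{B.2}$$

### B.2. The spaces indexed by $\mathcal G$ are independent

For $i\in\mathcal G$, specialize $x_i$ and $y_i$ to generic vectors supported on $A_i\setminus K$ and $B_i\setminus L$. This preserves $\dim U_i$, which for $i\in P$ is constant as long as $x_i\notin\mathbb Ce_{k_i}$ and $y_i\notin\mathbb Ce_{l_i}$. By semicontinuity, it suffices to prove that $\sum_{i\in\mathcal G}U_i$ is direct after specialization.

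Each $U_i$ now splits over the blocks

$$K^c\times L^c,\qquad K\times L,\qquad K^c\times\{l\}\ \ (l\in L),\qquad\{k\}\times L^c\ \ (k\in K).$$

On $K^c\times L^c$, the sum is direct because $\mathcal G$ is free after trimming. On $K\times L$, only the spaces $E_i$ contribute, and their supports are disjoint.

On $K^c\times\{l\}$, each H-marked $i\in P$ with $l_i=l$ contributes the whole space $\mathbb C^{A_i\setminus K}$. These spaces have disjoint supports. Every other V-marked $j\in\mathcal G$ with $l\in B_j$ contributes the line $\mathbb Cx_j$. Such a rectangle meets at most one member of $P$, so at least

$$(1-2\theta-\mu)a_j\ge\beta a_j$$

of its rows lie outside $K$ and outside those supports. Lemma 3.11, applied to these remaining rows, shows that the sum is direct on this block. The blocks $\{k\}\times L^c$ are treated symmetrically. These finitely many generic conditions hold simultaneously.

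The left-hand side of (B.2) is therefore at least $\sum_{i\in\mathcal G}\dim U_i$. Since $\dim U_i\le2s$ for $i\notin\mathcal G$, we get $|P|\le2s|\mathcal F\setminus\mathcal G|$. With (B.1),

$$|\mathcal F|\le(2s^7+1)|\mathcal F\setminus\mathcal G|\le s^8|\mathcal F\setminus\mathcal G|.\qquad∎$$

## Appendix C. Proof of Lemma 3.10

Pass to a minimal non-free subfamily $\mathcal F$. Independently, put each row in $K$ with probability $\theta$, and otherwise give it a uniform color in $\{0,1\}$. Do the same for the columns and $L$. Give each rectangle an independent uniform color $\chi_i$. Let $A_i^p$ and $B_i^p$ be its rows and columns of color $p$.

Call $i$ *good* if it is regular and the following hold for $p=0,1$:

- (a) $(\frac12-\theta)a_i\le|A_i^p|\le\frac12a_i$, and likewise for $B_i^p$;
- (b) for each $j\ne i$ whose rectangle meets $S_i$, $|A_i^p\cap A_j|\le\mu a_i/2$ and $|B_i^p\cap B_j|\le\mu b_i/2$;
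- (c) at each cell of $S_i$, the H-marked rectangles of color $p$ containing it satisfy $\sum1/b_j\le\alpha/2+\theta$, and the V-marked ones satisfy $\sum1/a_j\le\beta/2+\theta$.

There are $O(s^3)$ inequalities, by the count at the start of Appendix B. After normalization, each concerns a sum of independent variables in $[0,\kappa/s]$ with mean at most $1$, and fails only if this sum deviates from its mean by more than $\theta\mu/2$. By (A.1), each fails with probability at most

$$\exp\Big(-\frac{\theta^2\mu^2s}{12\kappa}\Big)\le\exp(-s^{1/4}/12).$$

For large $s$, we can fix an outcome in which the fraction of rectangles that are not good is less than $s^{-8}$. By Lemma 3.9, the family of good rectangles is not free after trimming.

For $p,q\in\{0,1\}$, define a marked family $\mathcal F_{pq}$ from the rectangles $A_i^p\times B_i^q$ with $i$ good. Such a rectangle is marked H if $i$ is H-marked and $\chi_i=q$. It is marked V if $i$ is V-marked and $\chi_i=p$. Rectangles with no mark are dropped.

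Specialize $x_i$ and $y_i$ to generic vectors supported on $A_i^{\chi_i}$ and $B_i^{\chi_i}$. Each trimmed space $W_i$ then splits over the four color blocks, and its parts are exactly the spaces attached to $i$ in the families $\mathcal F_{pq}$. If all four families were free, the trimmed good family would be free. Hence some $\mathcal F_{pq}$ is not free.

By (a), its sides lie in $[s'/\kappa',s']$. They are at least $1/\mu'$ because $s\ge2\kappa/\mu$. By (a) and (b), it is $\mu'$-incoherent. By (a) and (c), its load is at most

$$\frac{\rho+4\theta}{1-2\theta}\le\rho+8\theta,$$

where we used $\rho\le1$ and $\theta\le1/8$. ∎

## Appendix D. Proof of Theorem 4.1

### D.1. The characterization

We use a variant of the midpoint argument for quadratic maps [17].

Suppose that a full-support tuple $(x_iy_i^\top)$ and a different tuple $(x_i'y_i'^\top)$ have the same sum. For all but finitely many $t\ne0$, the vectors $\tilde x_i=x_i+tx_i'$ and $\tilde y_i=y_i+t^{-1}y_i'$ have full support. The matrices

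$$x_iy_i^\top-x_i'y_i'^\top=\tilde x_iy_i^\top-t\,x_i'\tilde y_i^\top$$

give a nontrivial relation between the spaces $T_i$ at $(\tilde X,\tilde Y)$.

Conversely, let $D_i=u_iy_i^\top+x_iv_i^\top$ be a nontrivial relation at a full-support tuple. Then

$$(x_i+tu_i)(y_i+tv_i)^\top-(x_i-tu_i)(y_i-tv_i)^\top=2tD_i .$$

For small $t\ne0$, this gives two different full-support tuples with the same sum. This proves (1).

### D.2. The reduction

Let $G$ be a graph on $[\nu]$. Its *minrank* is the least rank of a complex matrix with nonzero diagonal entries and with zeros at all pairs of distinct nonadjacent vertices. Peeters [18] proved that, over any field, deciding whether the minrank is at most $3$ is NP-hard; see also [19].

To *frame* a rectangle $R=A\times B$ is to replace it by $(A\cup\{p\})\times(B\cup\{q\})$, where $p$ is a new row and $q$ a new column. We call $(p,q)$ the *corner*, and the other new cells the *frame*.

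Put $J=\nu+3$, $R_1=R_2=R_3=[\nu]^2$, and $R_{3+k}=\{(k,k)\}$ for $k\in[\nu]$. The family $\mathcal S_G$ consists of:

- the rectangles $S_j$ obtained by framing $R_j$ with $p_j,q_j$, for $1\le j\le J$;
- the rectangle $S_0$ obtained by framing $R_0=\{p_1,\dots,p_J\}\times\{q_1,\dots,q_J\}$ with $p_0,q_0$;
- one-cell rectangles at $(p_0,q_0)$, at $(p_i,q_j)$ for distinct $i,j\in[J]$, and at $(k,l)$ for all adjacent $k,l$.

The observable cells are exactly the frame cells. No three of them lie in a $2\times2$ subrectangle of any $S_j$, and every other covered cell is unknown in at least two rectangles. Neither rule of Section 2.2 adds a cell, so $\mathcal S_G$ is not closable.

We claim that $\mathcal S_G$ fails to be fully identifiable exactly when $G$ has minrank at most $3$.

Suppose that $(C_j)\ne(C_j')$ have the same sum, and that $(C_j)$ has full support. The tuples agree on the frames. By the rank-one constraint, for $0\le j\le J$ there is $\tau_j\ne0$ such that $C_j'=\tau_jC_j$ on $R_j$ and $C_j'=\tau_j^{-1}C_j$ at the corner. For $j\ge1$, the corner $(p_j,q_j)$ lies only in $S_j$ and $S_0$, so $\tau_j=1$ if and only if $\tau_0=1$. If all $\tau_j$ were $1$, the tuples would be equal. Hence none is. The restriction of

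$$\sum_{j=1}^3(1-\tau_j)C_j$$

to $[\nu]^2$ has rank at most $3$ and vanishes at distinct nonadjacent pairs. Its diagonal entries are $(\tau_{3+k}-1)C_{3+k}(k,k)\ne0$. Thus $G$ has minrank at most $3$.

Conversely, let $M=UV^\top$ witness minrank at most $3$, where $U$ and $V$ have three columns. Neither has a zero row, since the diagonal of $M$ is nonzero. After replacing them by $UQ$ and $VQ^{-\top}$ for a generic invertible $Q$, neither has a zero entry.

On $R_j$, define $C_j$ as the outer product of the $j$-th columns of $U$ and $V$ for $j=1,2,3$, as $-M_{kk}$ for $j=3+k$, and as the constant $-1$ for $j=0$. Extend the two factors of each $C_j$ by an entry $1$, so that every corner has value $1$. Give the one-cell contributions the value $1$. This tuple has full support.

For $0\le j\le J$, obtain $C_j'$ from $C_j$ by changing the sign on $R_j$ and at the corner. This preserves rank one. The total sum changes only at cells that carry a one-cell rectangle, and adjusting the one-cell contributions restores it. We obtain a different tuple with the same sum, which proves the claim.

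The construction takes polynomial time, which gives (3). The edgeless graph on four vertices has minrank $4$, which gives (2). ∎
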